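\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}

\title{Adam Escapes Temporal Low-Rankness: Divergence and Repair of Zeroth-Order Optimization with Frozen Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zeroth-order (ZO) method \texttt{TeZO} draws all its perturbations from the span of $r$ frozen rank-one matrices, so its iterates stay in an $r$-dimensional affine space. Its best-performing variant, \texttt{TeZO-Adam}, divides the update entrywise by a second moment and is not confined in this way. We ask where it goes. For every $r\ge2$, we show that the division opens all $d$ directions of the weight space, while the method still measures only $r$ of them. On every strongly convex quadratic with additive gradient noise, the expected loss then grows at least in proportion to $\sum_t\eta_t^2$, where $\eta_t$ is the learning rate. If $d\ge r+3$, the loss tends to infinity almost surely, for every constant learning rate and all momentum parameters with $\beta_1^2<\beta_2$. The same argument shows that the weights of unmodified first-order \texttt{Adam} diverge on overparameterized regression with label noise. Finally, we show that normalizing the perturbation before it is measured repairs the method. With frozen factors of rank $\mathcal O(\log d)$, this gives the usual ZO rate in the full space up to a logarithm.
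\end{abstract}

\section{Introduction}

ZO methods fine-tune large models from forward passes and need little more memory than inference \citep{malladi2023}. Low-rank perturbations reduce the overhead further \citep{chen2024,yu2024}. \texttt{TeZO} \citep{sun2025} extends the low-rank structure across time. It draws the factor vectors once and afterwards samples only $r$ scalars per step. Its adaptive variant \texttt{TeZO-Adam} stores both moments in $r$ dimensions and has the best average accuracy among the ZO methods in the large-model experiments of that work, which gives no convergence analysis for it.

\textbf{Our Motivations.} Frozen factors confine \texttt{TeZO} and its momentum variant to an $r$-dimensional affine space. \texttt{TeZO-Adam} is different, because an entrywise quotient of two low-rank matrices need not be low-rank. This suggests a question: \textit{does the second moment give back the directions that freezing removed, and what does the optimizer do in them?}

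We prove that it gives back all of them, and that the iterates spread along the unmeasured directions at least as fast as a random walk. This is a property of \texttt{Adam} on noisy gradients that lie in a fixed subspace, and it also occurs with first-order gradients. Our contributions are the following.
\begin{itemize}
\item We show that $d+r+2$ adaptive steps driven by $r$-dimensional inputs can vary the $d$ weights and the optimizer state independently (Theorem~\ref{thm:escape}).
\item We bound the probability that the iterate lies in any given ball, without assuming stability or a small learning rate (Theorem~\ref{thm:spread}). This yields almost sure divergence of the loss of \texttt{TeZO-Adam} and of the weights of ordinary \texttt{Adam} (Corollaries~\ref{cor:tezo} and~\ref{cor:adam}).
\item We quantify how well a normalized perturbation covers the weight space (Theorem~\ref{thm:cover}). We obtain a variant with the sampling cost of \texttt{TeZO} that converges in the full space (Theorem~\ref{thm:conv}).
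\end{itemize}

\section{Related Work}

\textbf{Adaptivity in ZO methods.} \citet{dbouk2026} examine the role of coordinatewise second moments in ZO optimization, and \citet{cai2026} obtain \texttt{Adam}-style updates without maintaining the moments. \citet{song2026} characterize the mean-square linear stability of ZO-\texttt{Adam} with isotropic perturbations and a frozen preconditioner. The effect studied here disappears if the preconditioner is frozen, since all updates then lie in one $r$-dimensional space.

\textbf{Non-convergence of Adam.} \citet{reddi2018} construct convex problems on which \texttt{Adam} \citep{kingma2015} fails, choosing the problem after the momentum parameters. For a fixed problem, \citet{zhang2022} prove convergence to a neighborhood of stationarity when $\beta_2$ is large, and give divergent examples when it is small. \citet{dereich2024} prove that the iterates do not converge when the learning rate does not vanish. The closest observations to ours concern leaving a subspace. \citet{wilson2017} show that adaptive methods can leave the span of the data. \citet{stollenwerk2025} trace the shift of mean embeddings to second moments that break the zero-sum property of the gradients. \citet{li2025} describe \texttt{Adam} near a manifold of minimizers in a small-learning-rate limit.

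\textbf{Our work.} We prove escape to infinity on a whole class of problems, at every constant learning rate and however close $\beta_2$ is to one. We know of no earlier result of this kind. The proof uses forward accessibility \citep[Chapter 7]{meyn2009} and the splitting of Markov additive processes \citep{ney1987}. The new step verifies accessibility for \texttt{Adam} through the linear independence of square roots, an idea that goes back to \citet{besicovitch1940}. Our eigenvalue bound uses the Hadamard-power argument known from neural tangent kernels \citep{oymak2020}.

\section{Preliminaries}

\textbf{Notations.} We flatten an $m\times n$ weight matrix into $w\in\R^d$, where $d=mn$. The factors $u_s\in\R^m$ and $v_s\in\R^n$, $s\le r$, are independent standard Gaussian vectors. The matrix $Z\in\R^{d\times r}$ has columns $\mathrm{vec}(u_sv_s^\top)$ and rows $z_1,\dots,z_d\in\R^r$. A \emph{component} of a probability measure is a nonnegative measure that it dominates. The constant $C$ may change from line to line.

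\textbf{ZO optimizer.} We minimize $f(w)=\E_\xi f(w,\xi)$. Following \citet{spall1992}, the measured slope along a perturbation $P$ is
\[
\kappa(w,\xi,P)=\frac{f(w+\rho P,\xi)-f(w-\rho P,\xi)}{2\rho}.
\]
At step $t$, \texttt{TeZO} draws a fresh sample $\xi_t$ and a fresh $\tau_t\sim\mathcal N(0,I_r)$. It sets
\begin{equation}\label{eq:input}
c_t=\kappa(w_{t-1},\xi_t,Z\tau_t)\,\tau_t\in\R^r
\end{equation}
and updates $w_t=w_{t-1}-\eta_tZc_t$.

\textbf{Frozen factors.} These iterates stay in $w_0+\mathrm{range}(Z)$. By invariance under left and right orthogonal transformations, the projector onto $\mathrm{range}(Z)$ has mean at most $(r/d)I$. So for $f(w)=\frac12\|w-w_\star\|^2$ and every $t$,
\[
\E\|\nabla f(w_t)\|^2\ge(1-r/d)\|w_0-w_\star\|^2 .
\]
Theorem~2 of \citet{sun2025} therefore does not hold for their Algorithm~1 as stated. Its proof averages over the factors at every step, although they are drawn only once.

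\section{Methodology}

\subsection{Adam on Temporally Low-Rank Gradients}

We treat the ZO and first-order cases together. Given inputs $c_t\in\R^r$ and positive semidefinite $r\times r$ matrices $Q_1,\dots,Q_d$, consider
\begin{equation}\label{eq:adam}
\begin{aligned}
\mu_t&=\beta_1\mu_{t-1}+(1-\beta_1)c_t, & A_t&=\beta_2A_{t-1}+(1-\beta_2)c_tc_t^\top,\\
V_{t,i}&=\tr(Q_iA_t)+\epsilon, & w_{t,i}&=w_{t-1,i}-\eta_th_t\,\frac{\langle z_i,\mu_t\rangle}{\sqrt{V_{t,i}}+\epsilon'_t}.
\end{aligned}
\end{equation}

\textbf{\texttt{TeZO-Adam}} uses the inputs \eqref{eq:input}, with $h_t=1$, $\epsilon'_t=0$ and $Q_i=\mathrm{diag}(z_{i1}^2,\dots,z_{ir}^2)$. This choice of $Q_i$ is its \emph{separable} second moment, which omits the cross terms of $\langle z_i,c_t\rangle^2$.

\textbf{\texttt{Adam}} applied to the gradients $Zc_t$ has $Q_i=z_iz_i^\top$ and $\epsilon=0$. Bias correction corresponds to $h_t=\sqrt{1-\beta_2^t}/(1-\beta_1^t)$ and $\epsilon'_t=\epsilon'\sqrt{1-\beta_2^t}$.

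\subsection{Normalizing before Measuring}

If $\beta_1=\beta_2=0$ and both smoothing terms vanish, the two choices of $Q_i$ move the weights along $\pm P^{\rm sep}(\tau_t)$ and $\pm P^{\rm sgn}(\tau_t)$, where
\begin{equation}\label{eq:directions}
P^{\rm sep}_i(\tau)=\frac{\langle z_i,\tau\rangle}{(\sum_sz_{is}^2\tau_s^2)^{1/2}},\qquad P^{\rm sgn}_i(\tau)=\sign\langle z_i,\tau\rangle .
\end{equation}
Both vectors are known before the forward passes. We can therefore measure the slope along the direction in which we are about to move. Algorithm~\ref{alg:sign} does so with $P^{\rm sgn}$. Like \texttt{TeZO}, it stores only the factors besides the weights and samples $(m+n+T)r$ Gaussian numbers.

\begin{algorithm}[h]
\caption{\texttt{TeZO-sign}}\label{alg:sign}
\begin{algorithmic}[1]
\STATE Draw $u_1,\dots,u_r$ and $v_1,\dots,v_r$ once
\FOR{$t=1,\dots,T$}
\STATE draw $\xi_t$ and $\tau_t\sim\mathcal N(0,I_r)$, and set $P_t=\sign(Z\tau_t)$ entrywise
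\STATE $w_t=w_{t-1}-\eta\,\kappa(w_{t-1},\xi_t,P_t)\,P_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

All proofs are in Appendix~\ref{ap:proofs}. The first two theorems hold for any fixed $Z$ and $Q_i$ with the following property.

\begin{assumption}\label{as:forms}
Each $z_i$ is nonzero, $z_iz_i^\top\preceq rQ_i$, and no two of the $Q_i$ are proportional. Moreover, $0\le\beta_1<\sqrt{\beta_2}<1$.
\end{assumption}

The matrix inequality holds for both choices of $Q_i$, by Cauchy--Schwarz. For \texttt{TeZO-Adam} with $r\ge2$, proportionality of $Q_i$ and $Q_j$ would force $z_{i1}^2z_{j2}^2=z_{i2}^2z_{j1}^2$. This is a nontrivial polynomial equation in the factors and has probability zero.

\begin{theorem}[Escape]\label{thm:escape}
Under Assumption~\ref{as:forms}, let $N=d+r+2$. Fix any $\mu_0$ and $A_0\succeq0$, any $\eta_t,h_t>0$, and any $\epsilon,\epsilon'_t\ge0$. Then the map
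\[
\Phi:(c_1,\dots,c_N)\mapsto(w_N-w_0,\ \mu_N,\ A_N)\in\R^d\times\R^r\times\mathrm{Sym}_r
\]
given by \eqref{eq:adam} has a surjective derivative at almost every point. In particular, if the inputs have a joint density, then $w_N$ has a density on $\R^d$.
\end{theorem}

\begin{remark}
Surjectivity means that the inputs can be perturbed to shift the final weights in any direction while leaving the final optimizer state unchanged. The moments keep no record of such a shift. The distribution of the factors matters here. With random signs in place of Gaussians, every separable $Q_i$ equals $I$, and \texttt{TeZO-Adam} never leaves the subspace.
\end{remark}

Next we let the inputs depend on the weights.

\begin{assumption}\label{as:steps}
We start from a fixed $w_0$ with $\mu_0=0$ and $A_0=0$. The hyperparameters are deterministic and $\epsilon+\epsilon_t'>0$. For some $\theta\in(0,1]$,
\[
\theta\le h_t\le1/\theta,\qquad \epsilon_t'\le1/\theta,\qquad 0<\eta_1\le1/\theta,\qquad \theta\eta_t\le\eta_{t+1}\le\eta_t .
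\]
\end{assumption}

\begin{assumption}\label{as:blind}
Given the past, $c_t$ has law $\mathcal P_{w_{t-1}}$ for a Markov kernel $\mathcal P$. There are a subspace $\mathcal B\subset\R^d$ of dimension $b\ge1$, a Lipschitz function $\Lambda:\R^d\to[1,\infty)$ and a number $\alpha>0$ such that, for every $w$ and for $c\sim\mathcal P_w$:
\begin{itemize}
\item[(a)] $\mathcal P_w$ and $\Lambda(w)$ are unchanged when a vector of $\mathcal B$ is added to $w$;
\item[(b)] $\E\|c\|^2\le\Lambda(w)^2/\alpha$;
\item[(c)] the law of $c/\Lambda(w)$ has a component of mass at least $\alpha$ with density at most $1/\alpha$.
\end{itemize}
\end{assumption}

Since $\theta$ is arbitrary, Assumption~\ref{as:steps} allows every constant or polynomially decaying learning rate. Assumption~\ref{as:blind} says that the inputs do not respond to motion in $\mathcal B$ and remain noisy at their own scale. Write $S_T=\sum_{t\le T}\eta_t^2$.

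\begin{theorem}[Spreading]\label{thm:spread}
Under Assumptions~\ref{as:forms}--\ref{as:blind}, there is a constant $C$ such that for all $T\ge1$, $x\in\R^d$ and $R>0$,
\begin{equation}\label{eq:spread}
\P\big(\|w_T-x\|\le R\big)\le\Big(\frac{CR}{\sqrt{S_T}}\Big)^{b}+C\exp\Big(-\frac{S_T}{C\eta_1^2}\Big).
\end{equation}
The constant depends on the learning rates only through $\theta$. Moreover, $\P(w_T\to x)=0$ for every $x$, even if $S_T$ is bounded.
\end{theorem}

\begin{corollary}[Divergence of \texttt{TeZO-Adam}]\label{cor:tezo}
Let $2\le r<d$, and consider
\[
f(w,\xi)=\tfrac12(w-w_\star)^\top H(w-w_\star)+\langle\xi,w\rangle,\qquad H\succ0,\quad\E\xi=0,\quad0<\E\|\xi\|^2<\infty .
\]
For almost every choice of the factors, the following holds for all $\rho,\epsilon>0$, all $0\le\beta_1<\sqrt{\beta_2}<1$ and all learning rates in Assumption~\ref{as:steps}.
\begin{itemize}
\item[(i)] \texttt{TeZO-Adam} converges to $w_\star$ with probability zero.
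\item[(ii)] $\E f(w_T)\ge S_T/C$ whenever $S_T\ge C\eta_1^2$. If $S_T\to\infty$, then $f(w_T)\to\infty$ in probability.
\item[(iii)] Suppose that the learning rate is constant and $d\ge r+3$. For every $a<1-\frac2{d-r}$, almost surely $f(w_T)\ge T^a$ for all large $T$.
\end{itemize}
\end{corollary}

\begin{corollary}[Divergence of \texttt{Adam}]\label{cor:adam}
Let $Z\in\R^{d\times r}$ have nonzero, pairwise nonparallel rows, with $d\ge r+3$. Let $f(w,\xi)=\phi(Z^\top w)+\langle\xi,Z^\top w\rangle$, where $\phi$ has a Lipschitz gradient and $\xi\in\R^r$ is bounded and has a density. Run first-order \texttt{Adam} with bias correction, any constant learning rate, any $\epsilon'>0$ and any $0\le\beta_1<\sqrt{\beta_2}<1$. Then $\|w_T\|\to\infty$ almost surely.
\end{corollary}

\begin{remark}
On the problems of Corollary~\ref{cor:tezo}, plain \texttt{TeZO} is SGD on an $r$-dimensional strongly convex quadratic, so its expected loss stays bounded for small learning rates. The divergence is caused by the second moment, and the schedule $\eta_t\propto t^{-1/2}$ does not prevent it. Corollary~\ref{cor:adam} includes least squares and logistic regression with $r$ examples, $d$ features and fresh label noise.
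\end{remark}

\begin{remark}\label{rem:limits}
The scale $\sqrt{S_T}$ in Theorem~\ref{thm:spread} is optimal, since i.i.d.\ symmetric inputs give $\E\|w_T-w_0\|^2\le CS_T$. The constant in \eqref{eq:spread} comes from a compactness argument and depends on the problem. We do not estimate it, so the divergence may be too slow to appear in runs of the length reported by \citet{sun2025}. The results also do not cover weight decay, which their algorithm does not use.
\end{remark}

We turn to the repair. For either direction in \eqref{eq:directions}, the matrix $K=\E_\tau[PP^\top]$ has unit diagonal. Let $\gamma^{\rm sep}$ and $\gamma^{\rm sgn}$ be the respective smallest eigenvalues. The corresponding value is $1$ for an isotropic perturbation, and $0$ for $Z\tau$ when $r<d$.

\begin{theorem}[Coverage]\label{thm:cover}
Let $2\le r\le d$, $\delta\in(0,1)$ and $\ell=\log(2d/\delta)$.
\begin{itemize}
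\item[(i)] For every integer $j\ge0$ with $d\ge2r(r+1)^j$, we have $\E\gamma^{\rm sep}\le C_j\,r^{-(j+1)}$, where $C_j$ depends only on $j$.
\item[(ii)] For an absolute constant $C$, with probability at least $1-\delta$ over the factors,
\[
\frac{e^{-13\ell/r}}{C\ell}\le\gamma^{\rm sgn}\le4d^{-1/r}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Suppose $d^a\le r\le d/2$ for a fixed $a>0$. The largest admissible $j$ in (i) gives $\E\gamma^{\rm sep}=\mathcal O_a(r/d)$, whereas (ii) gives $\gamma^{\rm sgn}=\Omega(1/\log d)$ with high probability. Thus the cross terms omitted by the separable second moment are needed for good coverage. By (ii), $\gamma^{\rm sgn}$ is at least inverse polylogarithmic in $d$ exactly when $r=\Omega(\log d/\log\log d)$.
\end{remark}

\begin{theorem}[Convergence]\label{thm:conv}
Suppose each $f(\cdot,\xi)$ is $\lambda$-smooth and $D_0=f(w_0)-\inf f\in(0,\infty)$. Suppose the stochastic gradients are unbiased, with covariance at most a fixed matrix $\Sigma$ of trace $\sigma^2$. Let $\ell=\log(2d/\delta)\le r\le d$ and
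\[
\eta=\min\Big\{\frac1{4\lambda d},\ \sqrt{\frac{\delta D_0}{\lambda d\sigma^2T}}\Big\}.
\]
With probability at least $1-2\delta$ over the factors, Algorithm~\ref{alg:sign} satisfies, for an absolute constant $C$,
\[
\frac1T\sum_{t=0}^{T-1}\E\big[\|\nabla f(w_t)\|^2\,\big|\,Z\big]\le C\ell\left(\sqrt{\frac{\lambda D_0d\sigma^2}{\delta T}}+\frac{\lambda D_0d}{T}+\lambda^2\rho^2d^2\right).
\]
\end{theorem}

\begin{remark}
For small $\rho$ and fixed $\delta$, this is the rate of \citet{ghadimi2013} up to a logarithm, and it holds with the factors frozen. The common bound $\Sigma$ is stronger than a bound on the variance alone, but it includes the problems of Corollary~\ref{cor:tezo}.
\end{remark}

\section{Conclusion}

Entrywise normalization turns a temporally low-rank sequence of gradients into motion in every direction. When this motion is not measured, noise accumulates in it, and \texttt{TeZO-Adam} diverges even on noisy strongly convex quadratics. When the slope is measured along the sign of the perturbation, frozen factors of logarithmic rank suffice for convergence in the full space. Our results are theoretical. An explicit divergence constant and an evaluation of \texttt{TeZO-sign} on language models remain open.

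\appendix
\section{Proofs of Main Theorems}\label{ap:proofs}

\subsection{Proof of Theorem~\ref{thm:escape}}

We use a standard consequence of Kummer theory \citep[Chapter VI, \S8]{lang2002}. Let $p_1,\dots,p_k$ lie in a field of characteristic zero, and suppose that no nonempty subproduct is a square. Then the $2^k$ products $\prod_{j\in J}\sqrt{p_j}$, $J\subset\{1,\dots,k\}$, are linearly independent over that field.

Absorb $h_t$ into $\eta_t$. Fix $c_1$ with $c_1^\top Q_ic_1>0$ for all $i$, which excludes a null set. We regard all quantities as functions of $(c_2,\dots,c_N)$.

\textbf{The square roots are independent.} For $2\le t\le N$, the polynomial $V_{t,i}$ has degree two and is strictly positive, because $\beta_2>0$. It is therefore irreducible over $\R$, since a linear factor would have a real zero. The last input that it involves is $c_t$, through the term $(1-\beta_2)c_t^\top Q_ic_t$. By Assumption~\ref{as:forms}, no two of the $V_{t,i}$ are proportional. By unique factorization, no nonempty product of distinct $V_{t,i}$ is the square of a rational function. So the products of their square roots are linearly independent over the rational functions.

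\textbf{Reduction to one term.} Rationalizing the denominator gives
\[
\frac{\langle z_i,\mu_t\rangle}{\sqrt{V_{t,i}}+\epsilon'_t}=F_{t,i}+(\text{a rational function}),\qquad F_{t,i}=\frac{\langle z_i,\mu_t\rangle\sqrt{V_{t,i}}}{V_{t,i}-\epsilon_t'^2}.
\]
The differential $\mathrm dF_{t,i}$ is $\sqrt{V_{t,i}}$ times a one-form with rational coefficients. Let $\Omega$ be the wedge product of the differentials of all coordinates of $(\mu_N,A_N)\in\R^r\times\mathrm{Sym}_r$. It has polynomial coefficients. The derivative of $\Phi$ is surjective wherever
\[
\Psi=\mathrm dw_{N,1}\wedge\dots\wedge\mathrm dw_{N,d}\wedge\Omega\ne0 .
\]
Expand $\Psi$ by multilinearity. The terms with $d$ square roots are
\[
(-1)^d\,\eta_{t_1}\cdots\eta_{t_d}\;\mathrm dF_{t_1,1}\wedge\dots\wedge\mathrm dF_{t_d,d}\wedge\Omega,\qquad 2\le t_i\le N.
\]
Each carries its own product $\prod_i\sqrt{V_{t_i,i}}$, and all other terms carry fewer roots. Hence $\Psi\not\equiv0$ as soon as one of these terms is not identically zero.

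\textbf{A triangular term.} Take $t_i=i+1$. Differentiate $(F_{2,1},\dots,F_{d+1,d},\mu_N,A_N)$ along $z_i$ in the input $c_{i+1}$, for $i\le d$, and along all coordinates of the last $r+1$ inputs. Since $F_{i+1,i}$ does not depend on later inputs, the resulting matrix is block triangular.

Its $i$-th diagonal entry is not identically zero. Indeed, along the line $c_{i+1}=sz_i$, the function $F_{i+1,i}$ is a quotient of real-analytic functions of $s$. As $z_i^\top Q_iz_i>0$, it has opposite nonzero limits at $\pm\infty$, so it is not constant.

The last block is the derivative of $(\mu_N,A_N)$ with respect to $(c_{d+2},\dots,c_N)$. It is surjective at $(e_1,\dots,e_r,0)$. There, varying the last input moves $\mu_N$ arbitrarily and fixes $A_N$ to first order. Varying the input $e_s$ by $x$ moves $A_N$ by a positive multiple of $e_sx^\top+xe_s^\top$, and these matrices span $\mathrm{Sym}_r$.

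Thus some maximal minor is a product of nonzero elements of a field, and $\Psi\not\equiv0$. Since $\Psi$ is real-analytic on $\R^{r(N-1)}$, its zero set is null. Fubini's theorem in $c_1$ gives the first claim. A map that is a submersion on an open set of full measure pulls null sets back to null sets, which gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:spread}}

\textbf{Bounded steps and a drift inequality.} Let $\chi>0$ solve $\chi=\chi\beta_1^2/\beta_2+(1-\beta_1)^2/(1-\beta_2)$. By Cauchy--Schwarz and induction, $\mu_t\mu_t^\top\preceq\chi A_t$ for every input sequence. Hence
\[
\|\mu_t\|^2\le\chi\tr A_t,\qquad \|w_t-w_{t-1}\|\le\theta^{-2}\sqrt{\chi rd}.
\]
Adding a constant to $\Lambda$ preserves Assumption~\ref{as:blind}, with a smaller $\alpha$. Since $\Lambda$ is Lipschitz, we may therefore assume that
\begin{equation}\label{eq:slow}
\beta_2^{1/4}\le\Lambda(w_t)/\Lambda(w_{t-1})\le\beta_2^{-1/4}.
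\end{equation}
Put $L_t=\tr A_t/\Lambda(w_t)^2$. Then
\begin{equation}\label{eq:L}
L_t\le\sqrt{\beta_2}\,L_{t-1}+\beta_2^{-1/2}\|c_t\|^2/\Lambda(w_{t-1})^2 .
\end{equation}
Let $\E_t$ denote expectation given the first $t$ steps. Iterating \eqref{eq:L} and using (b) gives $\E_tL_{t+N}\le\sqrt{\beta_2}L_t+C$. So with $\vartheta=(1+\sqrt{\beta_2})/2$ and a large enough $\bar L$,
\begin{equation}\label{eq:drift}
\E_tL_{t+N}\le\vartheta\max\{L_t,\bar L\}.
\end{equation}
Let $\Pi$ be the orthogonal projector onto $\mathcal B$. Define the \emph{visible state} $X_t=((I-\Pi)w_t,\mu_t,A_t)$. By (a), $L_t$ is a function of $X_t$, and the conditional law of all future inputs and increments depends only on $t$ and $X_t$.

\begin{lemma}\label{lem:block}
For every $\bar L>0$ there are $p,M>0$ with the following property. If $L_t\le\bar L$, the law of $(X_{t+N},\Pi(w_{t+N}-w_t))$ given $X_t$ has a component of mass at least $p$. Under this component, the second entry given the first has density at most $M\eta_{t+1}^{-b}$ on $\mathcal B$.
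\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(w_t)$. By the homogeneity of \eqref{eq:adam},
\[
Y:=\Big(\frac{w_{t+N}-w_t}{\eta_{t+1}},\frac{\mu_{t+N}}\Lambda,\frac{A_{t+N}}{\Lambda^2}\Big)=\Phi_\zeta\Big(\frac{c_{t+1}}\Lambda,\dots,\frac{c_{t+N}}\Lambda\Big).
\]
Here $\Phi_\zeta$ is the map of Theorem~\ref{thm:escape} with parameters
\[
\zeta=\Big(\frac{\mu_t}\Lambda,\ \frac{A_t}{\Lambda^2},\ \frac\epsilon{\Lambda^2},\ \Big(\frac{\epsilon'_{t+j}}\Lambda,\ \frac{\eta_{t+j}h_{t+j}}{\eta_{t+1}}\Big)_{j\le N}\Big).
\]
The last entries lie in $[\theta^N,1/\theta]$. So $\zeta$ lies in a fixed compact set $\mathcal Z$, at every point of which Theorem~\ref{thm:escape} applies. This is why that theorem allows both smoothing terms to vanish.

By (b), (c), Markov's inequality and \eqref{eq:slow}, the law of each $c_{t+j}/\Lambda$ given the past has a component of mass at least $\alpha/2$, with uniformly bounded density and support. Multiply these components and put $4p=(\alpha/2)^N$. The argument of $\Phi_\zeta$ then has a component of mass at least $4p$, with density at most a constant $C_1$ and support in a fixed compact set $\mathcal K$.

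Fix $\zeta_0\in\mathcal Z$. Consider the inputs whose first entry $c$ satisfies $c^\top Q_ic>0$ for all $i$, and at which $D\Phi_{\zeta_0}$ is surjective. They form an open set of full measure, on which $\Phi_\zeta$ and $D\Phi_\zeta$ are jointly continuous in $\zeta$ and the input. At such a point, append input coordinates to $\Phi_{\zeta_0}$ until its derivative becomes an invertible matrix $J$. On a small ball around the point, and for $\zeta$ near $\zeta_0$, the derivative of the extended map is within $\sigma_{\min}(J)/2$ of $J$. The extended map is then injective on the ball, with Jacobian bounded below. Integrating out the appended coordinates shows that $\Phi_\zeta$ sends Lebesgue measure on the ball to a measure with bounded density and support, uniformly for $\zeta$ near $\zeta_0$.

Finitely many such balls cover $\mathcal K$ except for a set of volume $2p/C_1$. They work simultaneously on a neighborhood of $\zeta_0$, and finitely many of these neighborhoods cover $\mathcal Z$. Therefore the law of $Y$ has a component of mass at least $2p$, with density at most a constant $C_2$ and support in a fixed ball.

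Write $Y=(Y',Y'')$, where $Y''=\Pi(w_{t+N}-w_t)/\eta_{t+1}$. Under this component, $Y'$ lies in a set of volume at most a constant $C_3$. Discard the values of $Y'$ at which its marginal density is below $p/C_3$. This removes mass at most $p$. On what remains, $Y''$ given $Y'$ has density at most $M=C_2C_3/p$. Given $X_t$, the variables $Y'$ and $X_{t+N}$ determine each other, which proves the claim.

All components above can be chosen measurably in the starting state, by truncating jointly measurable densities of the absolutely continuous parts.
\end{proof}

\textbf{Splitting.} Divide time into blocks of length $N$, and set $\Delta_k=\Pi(w_{(k+1)N}-w_{kN})$. Enlarge the probability space by indicators $I_k$, where $I_k=1$ means that $L_{kN}\le\bar L$ and block $k$ is drawn from the component of Lemma~\ref{lem:block}. We call such a block \emph{successful}.

The law of $(I_k,X_{(k+1)N},\Delta_k)$ given the earlier blocks depends only on $k$ and $X_{kN}$. We can thus generate all pairs $(I_k,X_{(k+1)N})$ first, and then draw the $\Delta_k$ independently from their laws given $(X_{kN},I_k,X_{(k+1)N})$.

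Let $\mathcal G_k=\sigma(I_j,X_{(j+1)N}:j<k)$, and take $k=\lfloor T/N\rfloor$. Given $\mathcal G_k$, the vectors $\Delta_0,\dots,\Delta_{k-1}$ and $\Pi(w_T-w_{kN})$ are independent. If $I_j=1$, then $\Delta_j$ has conditional density at most $M\omega_j^{-b/2}$, where $\omega_j=\eta_{jN+1}^2$.

\citet{bobkov2014} prove that a sum of independent vectors in $\R^b$ with densities at most $M_j$ has density at most $(e^{-1}\sum_jM_j^{-2/b})^{-b/2}$. Adding further independent vectors preserves this bound. Applying it to the successful blocks gives
\begin{equation}\label{eq:cond}
\P\big(\|w_T-x\|\le R\mid\mathcal G_k\big)\le(CR)^b\Big(\sum_{j<k}I_j\omega_j\Big)^{-b/2}.
\end{equation}

\textbf{Counting successful blocks.} Let $D=4\bar L/p$ and $U_k=D+L_{kN}$. By \eqref{eq:drift},
\[
\E\big[U_{k+1}e^{-I_k}\mid\mathcal G_k\big]\le
\begin{cases}
D+\vartheta L_{kN}\le\dfrac{D+\vartheta\bar L}{D+\bar L}\,U_k, & L_{kN}>\bar L,\\[2mm]
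D(1-p/2)+\bar L\le(1-p/4)\,U_k, & L_{kN}\le\bar L.
\end{cases}
\]
So for some $\nu\in(0,1)$, the process $U_k\exp(\nu k-\sum_{j<k}I_j)$ is a supermartingale. It starts at $D$, and $U_k\ge D$. By the maximal inequality, the variable $\Xi=\sup_{k\ge0}(\nu k-\sum_{j<k}I_j)$ satisfies $\P(\Xi>s)\le e^{-s}$.

The weights $\omega_j$ are nonincreasing, so summation by parts gives $\sum_{j<k}(\nu-I_j)\omega_j\le\eta_1^2\,\Xi$. For $k=\lfloor T/N\rfloor$ we also have $S_T\le N\sum_{j<k}\omega_j+N\eta_1^2$. Hence
\[
\sum_{j<k}I_j\omega_j\ge\frac{\nu S_T}N-\eta_1^2(\Xi+1).
\]
The right side is at least $\nu S_T/(2N)$, except with probability at most $\exp(1-\nu S_T/(2N\eta_1^2))$. Together with \eqref{eq:cond}, this proves \eqref{eq:spread}.

Finally, $\Xi<\infty$ almost surely, so there is a first successful block $k_0$. By \eqref{eq:cond} and Fatou's lemma, for every $R>0$,
\[
\P(w_T\to x)\le\E\min\big\{1,(CR)^b\omega_{k_0}^{-b/2}\big\}.
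\]
The right side tends to zero with $R$. \qed

\medskip
\textbf{The upper bound in Remark~\ref{rem:limits}.} Write $w_0-w_T=\sum_{t\le T}x_t$, where
\[
x_{t,i}=(1-\beta_1)\langle z_i,c_t\rangle\sum_{s=t}^T\frac{\eta_sh_s\beta_1^{s-t}}{\sqrt{V_{s,i}}+\epsilon'_s}.
\]
Since $V_{s,i}\ge(1-\beta_2)\beta_2^{s-t}\langle z_i,c_t\rangle^2/r$, we have $\|x_t\|\le C\eta_t$. Replacing $c_t$ by $-c_t$ negates $x_t$ and fixes the other terms. For i.i.d.\ symmetric inputs, the $x_t$ are therefore orthogonal in $L^2$, and $\E\|w_T-w_0\|^2\le CS_T$.

\subsection{Proofs of Corollaries~\ref{cor:tezo} and~\ref{cor:adam}}

\begin{proof}[Proof of Corollary~\ref{cor:tezo}]
Central differences are exact on quadratics, so
\[
c=\langle g,\tau\rangle\tau,\qquad g=y+Z^\top\xi,\qquad y=Z^\top H(w-w_\star).
\]
Take $\Lambda=1+\|y\|$, and let $\mathcal B\subset\ker(Z^\top H)$ have dimension $d-r$. Then (a) holds. So does (b), since $\E\|c\|^2=(r+2)\E\|g\|^2$.

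The polynomial $\tr(Z^\top\mathrm{Cov}(\xi)Z)$ in the factors has mean $r\E\|\xi\|^2>0$, so it is almost surely nonzero. Hence the support of $Z^\top\xi$ contains two distinct points $x_1,x_2$. The number $R(y)=\max_k\|y+x_k\|$ is at least $\|x_1-x_2\|/2$ and at least $\|y\|-\|x_1\|$. Thus $R(y)\ge\Lambda/C$. With probability at least $1/C$, the vector $Z^\top\xi$ is within $\|x_1-x_2\|/4$ of the maximizing $x_k$, and then $\|g\|\ge R(y)/2$. So $\P(\|g\|\ge\Lambda/C)\ge1/C$, uniformly in $y$.

For a unit vector $e$, the map $\tau\mapsto\langle e,\tau\rangle\tau$ has Jacobian determinant $2\langle e,\tau\rangle^r$. The law of $\langle e,\tau\rangle\tau$ therefore has a density, which is the same for all $e$ up to rotation. Truncate it to a bounded density of mass at least $1/2$. Scaling by $\|g\|/\Lambda\ge1/C$ and averaging over $g$ proves (c).

Theorem~\ref{thm:spread} now gives (i). Use $f(w)\ge\frac12\lambda_{\min}(H)\|w-w_\star\|^2$ and $x=w_\star$ in \eqref{eq:spread}. Taking $R$ to be a small multiple of $\sqrt{S_T}$ gives the first claim of (ii), and taking $R$ fixed gives the second. For (iii), \eqref{eq:spread} yields
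\[
\P\big(f(w_T)<T^a\big)\le CT^{-(1-a)(d-r)/2}+Ce^{-T/C}.
\]
This is summable, so the Borel--Cantelli lemma applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adam}]
Here $c=\nabla\phi(Z^\top w)+\xi$ and $Q_i=z_iz_i^\top$, and Assumptions~\ref{as:forms} and~\ref{as:steps} hold. Take $\mathcal B=\ker Z^\top$, so that $b\ge3$. Take $\Lambda(w)=\Lambda_0+\|Z^\top w\|$, with $\Lambda_0$ large enough for \eqref{eq:slow}. Then (a) holds and $\|c\|\le C\Lambda$, so \eqref{eq:L} bounds $L_t$ deterministically. Condition (c) holds uniformly on each set where $\Lambda$ is bounded.

Fix $R$. Because the steps are bounded, the proof of Lemma~\ref{lem:block} applies to every block that starts with $\|(I-\Pi)w_{kN}\|\le R$. Split these blocks as before, and condition on all indicators and visible states at block boundaries. As in \eqref{eq:cond}, the $(j+1)$-th successful block, if it exists, starts in the ball $\{\|w\|\le R\}$ with conditional probability at most $Cj^{-b/2}$. This is summable, so almost surely only finitely many successful blocks start in the ball.

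Given the past, each block that starts in the ball is successful with probability at least $p$. By the conditional Borel--Cantelli lemma, only finitely many blocks start there at all. Since $R$ is arbitrary and the steps are bounded, $\|w_T\|\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cover}}

\textbf{Part (i).} Write $P=P^{\rm sep}$ and $x_i=\frac1r\sum_s(z_{is}^2\tau_s^2-1)$, so that $P_i=r^{-1/2}\langle z_i,\tau\rangle(1+x_i)^{-1/2}$. Let $\psi_j$ be the degree-$j$ Taylor polynomial of $(1+x)^{-1/2}$ at zero, and put $\tilde P_i=r^{-1/2}\langle z_i,\tau\rangle\psi_j(x_i)$.

The vector $\tilde P$ is a polynomial in $\tau$ with at most $r(r+1)^j\le d/2$ monomials. It therefore lies in a subspace of dimension at most $d/2$ that depends only on $Z$. Taking the trace of $K$ on the orthogonal complement gives
\[
\gamma^{\rm sep}\,d/2\le\E_\tau\|P-\tilde P\|^2 .
\]
Given $Z$ and all $|\tau_s|$, the conditional mean of $P_i^2$ is one. Also $|1-\sqrt{1+x}\,\psi_j(x)|\le C_j|x|^{j+1}$ for all $x\ge-1$. Finally, $x_i$ is an average of $r$ i.i.d.\ centered variables with all moments finite. Hence
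\[
\E(P_i-\tilde P_i)^2=\E\big(1-\sqrt{1+x_i}\,\psi_j(x_i)\big)^2\le C_j\E x_i^{2j+2}\le C_j\,r^{-(j+1)},
\]
which proves (i).

\textbf{Part (ii), separation of the rows.} Take two distinct rows $z,z'$ of $Z$. They come from entries of the weight matrix that differ in the row index or in the column index. So $z'$ is an entrywise product $u'\odot v'$ of standard Gaussian vectors in $\R^r$, with $v'$ independent of $(z,u')$.

Group the coordinates into $k=\lfloor r/2\rfloor\ge r/3$ disjoint pairs. Let $D_j$ be the distance from the $j$-th pair of $z'$ to the line spanned by the $j$-th pair of $z$. The $D_j$ are i.i.d. Given $(z,u')$, the variable $D_1$ is the absolute value of a centered Gaussian with standard deviation at least $\min\{|u'_1|,|u'_2|\}$. Thus $\E D_1^{-1/2}\le C$. By the AM--GM and Markov inequalities,
\[
\mathrm{dist}(z',\R z)^2\ge\sum_jD_j^2\ge k\prod_jD_j^{2/k},\qquad
\P\big(\mathrm{dist}(z',\R z)\le t\sqrt k\big)\le(C\sqrt t)^k .
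\]
Take $t=C^{-2}e^{-4\ell/k}$ and a union bound over pairs of rows. With probability at least $1-\delta/2$, all these distances are at least $\sqrt r\,e^{-12\ell/r}/C$.

Given $u'$, the norm $\|z'\|$ is $\|u'\|_\infty$-Lipschitz in $v'$ and has mean at most $\|u'\|$. By Gaussian concentration and $r\le d$, with probability at least $1-\delta/2$ all rows satisfy $\|u'\|_\infty\le C\sqrt\ell$, $\|u'\|\le\sqrt r+C\sqrt\ell$ and $\|z'\|\le C(\sqrt r+\ell)$. Moreover, $1+\ell/\sqrt r\le2\sqrt\ell\,e^{\ell/r}$. On both events, the sine of the angle between any two rows is therefore at least
\[
s=\frac{e^{-13\ell/r}}{C\sqrt\ell}.
\]

\textbf{Part (ii), eigenvalues.} Let $\Gamma$ be the Gram matrix of the normalized rows. By the arcsine formula for Gaussian signs, applied entrywise,
\[
K=\frac2\pi\arcsin\Gamma=\sum_{j\ge0}a_j\Gamma^{\odot(2j+1)},\qquad a_j=\frac2\pi\frac{\binom{2j}j}{4^j(2j+1)}\ge\frac1{C(j+1)^{3/2}} .
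\]
Every entrywise power of $\Gamma$ is positive semidefinite. For $j\ge j_0=\lceil\ell/s^2\rceil$, the off-diagonal entries of $\Gamma^{\odot(2j+1)}$ have size at most $e^{-js^2}\le1/(2d)$, so this matrix is at least $I/2$. Hence
\[
\gamma^{\rm sgn}\ge\frac12\sum_{j\ge j_0}a_j\ge\frac s{C\sqrt\ell},
\]
which is the lower bound.

For the upper bound, let $s'\le2$ be the least distance between two normalized rows, attained by rows $i$ and $i'$. A volume comparison gives $d\le(1+2/s')^r\le(4/s')^r$. Testing $K$ on $e_i-e_{i'}$ gives
\[
\gamma^{\rm sgn}\le1-K_{ii'}=\frac2\pi\angle(z_i,z_{i'})\le s'\le4d^{-1/r}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $K$ correspond to $P^{\rm sgn}$. In the notation of the preceding proof, negating $v'$ negates the entry of $K$ indexed by $z,z'$. So $\E K=I$ over the factors. By Markov's inequality and Theorem~\ref{thm:cover}, with probability at least $1-2\delta$ we have both $\tr(K\Sigma)\le\bar\sigma^2:=\sigma^2/\delta$ and $K\succeq I/(C\ell)$. Fix such factors.

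Almost surely $\|P_{t+1}\|^2=d$. By smoothness, the measured slope $\kappa$ differs from $\langle\nabla f(w_t,\xi_{t+1}),P_{t+1}\rangle$ by at most $e_\rho=\lambda\rho d/2$. Put $q_t=\nabla f(w_t)^\top K\nabla f(w_t)$. Averaging only over the fresh variables $\xi_{t+1}$ and $\tau_{t+1}$ gives
\[
\E_t\big[\kappa\langle\nabla f(w_t),P_{t+1}\rangle\big]\ge q_t-e_\rho\sqrt{q_t}\ge\tfrac34q_t-e_\rho^2,\qquad
\E_t\kappa^2\le2(q_t+\bar\sigma^2+e_\rho^2).
\]
Since $\lambda\eta d\le1/4$, the smoothness inequality yields
\[
\E_tf(w_{t+1})\le f(w_t)-\frac\eta2q_t+\lambda\eta^2d\bar\sigma^2+\frac54\eta e_\rho^2 .
\]
Summing over $t$ and inserting $\eta$, we obtain
\[
\frac1T\sum_{t<T}\E q_t\le\frac{2D_0}{\eta T}+2\lambda\eta d\bar\sigma^2+\frac52e_\rho^2
\le\frac{8\lambda dD_0}T+4\sqrt{\frac{\lambda dD_0\bar\sigma^2}T}+\lambda^2\rho^2d^2 .
\]
The claim follows from $\|\nabla f(w_t)\|^2\le C\ell\,q_t$. \qed

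\end{document}
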